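# Evidence Gaps and the Hardness of Approximate Causal Discovery in Linear Gaussian Models with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory shows that Bayesian scores generically identify a confounded linear Gaussian model up to algebraic equivalence, provided the sample is unlimited and the score is optimized exactly. We study finite samples and approximate optimization. First, suppose the priors satisfy a density bound, the true parameter is drawn from its prior, and the true covariance is bounded. A graph whose covariance ranks differ from the truth's by $s$ then loses nearly $(s/4)\log n$ in log evidence, up to explicit terms. Second, when the true covariance has bounded degree, deleting $O(s)$ vertices from such a graph repairs all but $O(s)$ members of any bounded-overlap family of small rank constraints. Together these results yield hardness of approximation. We construct bounded-degree graphs on $p$ variables, with bows, a known causal order and absolutely continuous (dependent) parameter laws. Unless NP = RP, every polynomial-time search misses the optimal learning coefficient by $\Omega(p)$ on infinitely many of them, even if it may add latent variables. Under stated conditions on the scoring priors, the loss in log posterior is $\Omega(p\log n)$ already at polynomial sample sizes. The construction also gives single causal relations that are identified among all acyclic linear latent-variable models but are intractable to decide.

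## 1 INTRODUCTION

Linear models with hidden common causes constrain the covariance matrix in ways that conditional independence does not capture (Sullivant et al., 2010). Score-based methods try to exploit these constraints by searching over acyclic directed mixed graphs (ADMGs). Because the models can be singular, the appropriate measure of their complexity is the real log-canonical threshold (RLCT), or learning coefficient, of Watanabe (2009). Zhou, Ng and Zhang (2026) proved that, for almost every generating parameter, each graph outside the true algebraic equivalence class either fits worse or has a larger RLCT. An exact minimizer of the Widely Applicable Bayesian Information Criterion (WBIC) therefore finds that class in the limit.

This theorem leaves two questions between it and a usable method. It gives no size for the RLCT gap and no sample size at which the gap appears. It also concerns the exact minimizer, whereas greedy and differentiable searches return some graph with a good score. One would like to know whether a nearly optimal score certifies a nearly correct structure, and whether such a score can be reached efficiently.

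There are grounds for optimism. Under faithfulness and bounded degree, everything that conditional independence reveals can be computed in polynomial time, even with latent variables (Claassen et al., 2013). The classical large-sample hardness theorem (Chickering et al., 2004) relies on distributions that no candidate graph represents faithfully.

We show that a nearly optimal score does certify structure, and that for this reason it cannot always be reached. (1) We prove a nonasymptotic lower bound on the evidence gap between two graphs in terms of their covariance ranks. It allows bows, latent vertices and arbitrary singularities, and it implies an explicit RLCT gap (Thm. 2, Cor. 3). (2) For truths with bounded-degree covariance, we turn small rank distance into exact agreement on most local constraints (Thm. 4). (3) Assuming NP ≠ RP, we exhibit correctly specified bounded-degree models on which no polynomial-time method comes within $cp$ of the optimal RLCT. Under conditions on the scoring priors, none comes within $cp\log n$ of the optimal log posterior at a polynomial sample size (Thm. 7). (4) Under the same complexity assumption, one identified causal relation can be intractable, so changing the output format does not help (Thm. 8). The appendix contains the related work and all proofs.

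### 1.1 Preliminaries

A *graph* $\mathcal H$ is an ADMG whose $N_{\mathcal H}$ vertices include the $p$ observed variables. Any other vertices are latent. A pair may carry both a directed and a bidirected edge, which is called a *bow*. The parameter $\theta=(\Lambda,\Omega)$ has $k_{\mathcal H}$ coordinates, one for each edge and one error variance for each vertex, with $\Omega\succ0$. We write $\Sigma(\theta)$ for the observed block of $(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}$, and $\|\cdot\|$ for the spectral norm. Two graphs are *algebraically equivalent* if the same polynomials vanish on their covariance matrices (van Ommen and Mooij, 2017).

Given $n$ observations and a prior $\Pi_{\mathcal H}$ with density $\varphi_{\mathcal H}$, the *evidence* and the *free energy* are

$$Z_{\mathcal H}=\int\prod_{i=1}^n\mathcal N(\mathbf v_i;0,\Sigma(\theta))\,d\Pi_{\mathcal H}(\theta),\qquad F_n(\mathcal H)=-\log Z_{\mathcal H}.$$

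Under $P_{\mathcal H}$, the parameter is drawn from $\Pi_{\mathcal H}$ and the observations are then i.i.d., so the data have density $Z_{\mathcal H}$.

A prior is *compact analytic* if its support is a compact semialgebraic subset of the parameter space, equals the closure of its interior, and has a neighborhood on which the density extends to a positive analytic function. If such a support contains a parameter realizing the true distribution $q$, then both $F_n(\mathcal H)$ and $\mathrm{WBIC}_n(\mathcal H)$ equal

$$-\sum_i\log q(\mathbf v_i)+\lambda_{\mathcal H}(q)\log n+o_P(\log n),\tag{1}$$

where $\lambda_{\mathcal H}(q)$ is the RLCT (Watanabe, 2009, 2013). Zhou et al. (2026, Lemma 10) check the hypotheses. Their argument uses only that $\Sigma(\theta)$ is polynomial and positive definite, so it covers latent vertices. If the support does not realize $q$, both scores exceed the first term by order $n$, and we put $\lambda_{\mathcal H}(q)=\infty$.

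For sets $A,B$ of observed variables, let $\rho_{\mathcal H}(A,B)$ be the generic, or equivalently maximal, rank of $\Sigma(\theta)_{A,B}$. The *trek network* of $\mathcal H$ has two nodes $v^L,v^R$ for each vertex $v$. Each edge $w\to v$ gives arcs $v^L\to w^L$ and $w^R\to v^R$. There is also an arc $v^L\to w^R$ whenever $v=w$ or $v\leftrightarrow w$. The trek separation theorem (Sullivant et al., 2010, Theorem 2.17) states that

$$\rho_{\mathcal H}(A,B)=\text{the least number of nodes meeting every path from }A^L\text{ to }B^R.\tag{2}$$

## 2 EVIDENCE GAPS IN SINGULAR MODELS

Exact RLCTs are known for few models, and the remainder in Eq. (1) is not uniform in the graph. We avoid both difficulties by comparing graphs through their ranks.

**Definition 1.** The *rank distance* between two graphs is

$$\Delta(\mathcal G,\mathcal H)=\max_{A,B}\,|\rho_{\mathcal G}(A,B)-\rho_{\mathcal H}(A,B)|.$$

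For $M\ge1$, a prior is *$M$-regular* if $\Pi_{\mathcal H}\le M^{N_{\mathcal H}}\pi$ for some product probability measure $\pi$ whose factors are supported in $[-M,M]$ and have densities at most $M$.

Gaussian conditional independences are rank conditions, so graphs at distance zero are Markov equivalent on the observed variables. A product prior of the stated kind remains $M$-regular after conditioning on $\Omega\succ0$, provided that event has probability at least $M^{-N_{\mathcal H}}$. Every compact analytic prior is $M$-regular for some $M$.

**Example 1.** Let $\mathcal G$ consist of $m$ disjoint copies of $u\leftarrow h\leftrightarrow u'$. Each copy imposes $u\perp u'\mid h$, that is, $\rho_{\mathcal G}(\{u,h\},\{u',h\})=1$. Let $\mathcal H_1$ replace each copy by a bidirected triangle, and let $\mathcal H_2$ add to $\mathcal G$ one latent parent of all vertices. Both graphs lose all $m$ constraints. Ranks add over the copies, so $\Delta(\mathcal G,\mathcal H_1)=m$. The latent vertex perturbs $\Sigma$ by a matrix of rank one, so $\Delta(\mathcal G,\mathcal H_2)=1$. ■

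**Theorem 2 (Finite-sample evidence gap).** *Let $\mathcal G,\mathcal H_1,\mathcal H_2,\dots$ have at most $N$ vertices each and $M$-regular priors, with $\|\Sigma(\theta)\|\le M$ on the support of $\Pi_{\mathcal G}$. Suppose $\Delta(\mathcal G,\mathcal H_j)\ge s$ for all $j$, where $s\ge1$ is an integer, and let $w_j\ge0$ sum to at most one. For $0<\gamma<1/4$, $n\ge3$ and $x\ge0$,*

$$P_{\mathcal G}\Big\{\sum_jw_jZ_{\mathcal H_j}\ge e^{-x}Z_{\mathcal G}\Big\}\le e^{x}L^N\Big(\frac{p\log n}{n}\Big)^{\gamma s},\qquad L=\frac{(10M)^6}{(1-4\gamma)^2}.$$

The bound does not depend on the number of competitors or their numbers of edges, and it needs no faithfulness margin. Under a graph prior $w$, take $e^{-x}=\zeta w(\mathcal G)$. The posterior mass of graphs at distance at least $s$ then exceeds $\zeta$ with probability at most

$$\frac{L^N}{\zeta\,w(\mathcal G)}\Big(\frac{p\log n}{n}\Big)^{\gamma s}.$$

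Letting $n\to\infty$ gives a quantitative counterpart, for rank constraints, of the RLCT gap of Zhou et al. (2026, Lemma 3).

**Corollary 3 (RLCT gap).** *If $\mathcal G$ and $\mathcal H$ have compact analytic priors, then for $\Pi_{\mathcal G}$-almost every generating parameter,*

$$\lambda_{\mathcal H}(q)\ge\lambda_{\mathcal G}(q)+\tfrac14\Delta(\mathcal G,\mathcal H).$$

**Example 2 (Example 1, continued).** The models $\mathcal G$ and $\mathcal H_1$ are nonsingular, with $5m$ and $6m$ parameters. Their RLCTs differ by $m/2$, so the linear dependence on $\Delta$ in Cor. 3 cannot be improved. ■

### 2.1 From Rank Distance to Local Structure

The graph $\mathcal H_2$ shows that a graph at rank distance one can violate every local constraint. In that example a single vertex is responsible. The next theorem shows that, for truths with sparse covariance, a few vertices always are.

A *test* is a pair $(A,B)$ of observed sets. A family of tests is *$b$-bounded* if each test involves at most $b$ vertices and each vertex lies in at most $b$ tests. We write $\mathcal H-Y$ for the graph obtained by deleting the vertex set $Y$.

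**Theorem 4 (Removal).** *Let $\Gamma$ be an undirected graph of maximum degree $D$ on the observed variables. Suppose that, in the model $\mathcal G$, distinct variables not adjacent in $\Gamma$ are uncorrelated. Let $\mathcal T$ be a $b$-bounded family of tests, and put $\chi=b^2(D+1)$. Given $\Gamma$, $\mathcal T$ and any graph $\mathcal H$, one can compute in polynomial time a set $Y$ of at most $8\chi\,\Delta(\mathcal G,\mathcal H)$ vertices with the following property. All but at most $42\chi^2\Delta(\mathcal G,\mathcal H)$ of the tests avoid $Y$ and satisfy*

$$\rho_{\mathcal H-Y}(A,B)=\rho_{\mathcal G}(A,B).$$

The algorithm is not given $\mathcal G$. With Cor. 3, the theorem says that a graph whose RLCT is within $r$ of the truth's passes all but $O(r)$ tests once $O(r)$ vertices are deleted.

## 3 LIMITS OF EFFICIENT SEARCH

We now build models in which passing most tests amounts to satisfying most clauses of a Boolean formula. A *formula* $\Phi$ means a 3-CNF with three distinct variables in each clause, in which each variable occurs in between one and eight clauses.

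**Vertices.** Each variable $x$ contributes a *hub* $h_x$ and two *literal vertices* $u_x,u_{\bar x}$. Each clause $c=(\ell_1,\ell_2,\ell_3)$ contributes vertices $d_c,b_c,e_c$. When the clause is clear we drop its subscript and write $u_j$ and $h_j$ for the vertex and hub of $\ell_j$. If $\Phi$ has $m$ clauses, then $p\le12m$. We order the hubs first, the literal vertices second and the clause vertices last.

The *scope* of a vertex is its variable, or the three variables of its clause. Two distinct vertices are adjacent in $\Gamma$ if some variable in the first scope equals, or shares a clause with, some variable in the second. The maximum degree is at most $D=3\cdot17\cdot27=1377$.

**Covariances.** Define the blocks

$$A_x=\{u_x,h_x\},\quad B_x=\{u_{\bar x},h_x\},\qquad A_c=\{u_1,u_2,d\},\quad B_c=\{u_3,b,e\}.$$

The entries $\sigma_{u_xu_{\bar x}}$ and $\sigma_{d_ce_c}$ are *dependent*. The diagonal entries and the entries on all other edges of $\Gamma$ are *free*. The remaining entries are zero.

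Put $\eta=2^{-16}$ and draw the free entries independently and uniformly:

- the diagonal entries from $[1,2]$;
- the entry $\sigma_{u_2b}$ of each clause from $[-2\eta,-\eta]$;
- all others from $[\eta,2\eta]$.

Then solve for the dependent entries from

$$\det\Sigma_{A_x,B_x}=0,\qquad\det\Sigma_{A_c,B_c}=0.\tag{3}$$

Call the resulting law $\nu_\Phi$. Sampling from it requires no satisfying assignment.

**Proposition 5 (Realization).** *There is an absolute constant $C$ for which the following holds. Matrices drawn from $\nu_\Phi$ have eigenvalues in $[1/2,5/2]$. For every satisfying assignment $a$ there are an ADMG $\mathcal G=\mathcal G(\Phi,a)$ without latent vertices, computable in polynomial time, and a compact analytic prior $\mu$, such that:*

*(i) every edge of $\mathcal G$ joins neighbors in $\Gamma$, and the directed edges respect the order above;*

*(ii) if $\theta\sim\mu$ then $\Sigma(\theta)\sim\nu_\Phi$, and $\lambda_{\mathcal G}(q)=k_{\mathcal G}/2$ almost surely;*

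*(iii) $\mu$ is $C$-regular, has density at most $C^p$, and is supported where all coefficients have modulus at most $4$ and $C^{-1}I\preceq\Omega\preceq CI$;*

*(iv) the vertex of a true literal has no parents, while the vertex of a false literal has its hub as its only parent, with coefficient at least $\eta/2$.*

We call the pairs $(\mathcal G(\Phi,a),\mu)$ the *hard instances*. By (ii), the graphs belonging to one formula are algebraically equivalent. Their ranks on the following tests depend only on $\Phi$.

| Test | Pair | Rank |
|---|---|---|
| T1 | $(A_x,B_x)$ | 1 |
| T2 | $(\{u\},\{h_x\})$, for $u\in\{u_x,u_{\bar x}\}$ | 1 |
| T3 | $(\{u,h_x\},\{h_x,h_y\})$, for $u\in\{u_x,u_{\bar x}\}$ and $y\ne x$ sharing a clause with $x$ | 2 |
| T4 | $(A_c,B_c)$ | 2 |
| T5 | $(A_c\cup\{h_1\},B_c)$, $(A_c\cup\{h_2\},B_c)$, $(A_c,B_c\cup\{h_3\})$ | 3 |

The upper bounds follow from Eq. (3) or from the size of the block. For the lower bounds, each block contains a square submatrix of the stated order whose entries are distinct and free. The family is $75$-bounded.

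In a graph $\mathcal H$, a variable *passes* if its tests T1–T3 have the listed ranks. A clause *passes* if its tests T4–T5 do and its three variables pass. A literal is *active* if its hub is an ancestor of its vertex.

**Lemma 6 (Decoding).** *In any graph, with any number of latent vertices, a passing variable has an active literal and a passing clause has an inactive literal. Hence the assignment that makes $x$ false exactly when the literal $x$ is active satisfies every passing clause.*

The reason is that a conditional independence forces the hub to cause one of its two literal vertices, while a block of rank two cannot absorb three separate incoming causal paths.

A *learner* is a randomized polynomial-time algorithm that receives the causal order and polynomially many observations, and returns a graph. It may also be given $\Phi$ and the population covariance. Real inputs are rounded to polynomially many bits.

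A scoring system is *$\kappa$-admissible*, for a constant $\kappa\ge1$, if for each $p$ it consists of:

- a family of graphs with at most $\kappa p$ vertices that includes the hard graphs;
- a $p^\kappa$-regular prior for each graph;
- weights $w$, summing to at most one, with $w(\mathcal G)\varphi_{\mathcal G}\ge p^{-\kappa p}$ on the support of $\mu$ for each hard instance $(\mathcal G,\mu)$.

The scoring priors need not resemble $\mu$. For example, give equal weight to all ADMGs with at most $Dp$ edges, and use the uniform prior on the region in Prop. 5(iii). There are $p^{O(p)}$ such graphs, and each region has volume between $p^{-O(p)}$ and $e^{O(p)}$. This system is therefore admissible for some $\kappa$.

**Theorem 7 (Hardness of approximation).** *There is an absolute constant $c>0$ for which the following holds if NP ≠ RP. For every learner there are infinitely many hard instances $(\mathcal G,\mu)$ on which its output $\widehat{\mathcal H}$ has the properties below, with probability at least $1-2/p$ over $\theta\sim\mu$, the data and the learner's randomness.*

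*(i) $\Delta(\mathcal G,\widehat{\mathcal H})\ge cp$.*

*(ii) For any fixed choice of compact analytic priors on the candidate graphs, $\lambda_{\widehat{\mathcal H}}(q)\ge k_{\mathcal G}/2+cp$.*

*(iii) Suppose the learner returns members of a fixed $\kappa$-admissible system and uses $n=p^K$ observations, where $K\ge K_0(\kappa)$ is a constant. Then*

$$\frac{w(\widehat{\mathcal H})Z_{\widehat{\mathcal H}}}{w(\mathcal G)Z_{\mathcal G}}\le n^{-cp}.$$

By Eq. (1), part (ii) means that the WBIC of the returned graph, evaluated on ever larger samples, exceeds that of the generating graph by at least $(cp-o_P(1))\log n$. Part (iii) involves no limit: it concerns the exact posterior on the learner's own data. The theorem covers greedy search, continuous relaxation and Markov chain sampling whenever they run in polynomial time.

The order $p$ in (ii) is optimal on these instances. The bidirected graph on $\Gamma$ realizes $q$ and has $p/3$ more parameters than $\mathcal G$, so it is within $p/6$ of the optimum. The conditional independences are also easy to learn. Variables not adjacent in $\Gamma$ are independent, so the partial ancestral graph has bounded degree and the algorithm of Claassen et al. (2013) applies.

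### 3.1 A Single Causal Question

One might give up on returning a graph and ask only whether a particular association is causal. Call $\mathcal H$ an *explanation* of $\mathcal G$ if the same covariance minors of order at most three vanish identically in the two models. An explanation may have any number of latent vertices and need not respect the given order. Every algebraically equivalent graph is an explanation.

**Theorem 8 (Identified but intractable).** *In (i) and (ii), restrict to hard instances whose formula has exactly one satisfying assignment.*

*(i) For each variable $x$, either $h_x$ is an ancestor of $u_x$ in every explanation, or it is in none. The true causal effect is at least $\eta/2$ in the first case and zero in the second. With unlimited computation, polynomially many observations determine the case with probability at least $1-2/p$.*

*(ii) Unless NP = RP, no randomized polynomial-time algorithm with a learner's input determines the case with probability at least $1/2+1/p$ for every such instance and every $x$.*

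*(iii) Given an ADMG with at most $D$ neighbors per vertex and a directed edge $h\to u$, it is coNP-hard to decide whether $h$ is an ancestor of $u$ in every algebraically equivalent ADMG. The same holds for explanations.*

The covariance of $h_x$ and $u_x$ is at least $\eta$ in both cases, so the question is whether a visible association is due to causation or to confounding. Part (iii) shows that, unless P = NP, no polynomial-time rule system finds all ancestral relations shared by an algebraic equivalence class. For Markov equivalence classes, complete and efficient orientation rules exist (Zhang, 2008).

## 4 CONCLUSION

Rank distance bounds the evidence gap between linear Gaussian causal models at finite sample sizes, whatever their singularities. For sparse covariances it also controls local structure. A nearly optimal graph can therefore encode a nearly satisfying assignment, and efficient search cannot carry a general guarantee of near-optimality unless NP = RP.

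The results have limits. Thm. 2 sees rank constraints only, and algebraic equivalence can be finer. Our finite-sample statements concern the exact evidence, while the WBIC statement is asymptotic. The hard graphs contain bows, their degree bound is large, and their parameters are statistically dependent. We do not prove hardness for bow-free generating graphs or for independently drawn edge weights.

# Supplementary Materials

## A RELATED WORK

**Scores for confounded linear models.** Greedy and differentiable searches over mixed graphs were developed by Nowzohour et al. (2017) and Bhattacharya et al. (2021). Ng et al. (2024), Zhou et al. (2026) and Asiaee et al. (2026) prove, in different settings, that global optimization of a suitable score recovers the algebraic equivalence class. Asiaee et al. also allow accurate approximate minimizers in fixed dimension, and their algorithm has a local convergence guarantee. Dong et al. (2024) learn latent structure from rank constraints under graphical assumptions. For bow-free graphs, van Ommen (2024) decides algebraic equivalence in randomized polynomial time.

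**Singular learning theory.** Learning coefficients have been computed for particular families, including latent forests (Drton et al., 2017) and factor analysis (Drton et al., 2025). Lin et al. (2014) use RLCTs to estimate the volume on which a partial correlation is small. Our Lem. 9 is a uniform estimate of that kind for arbitrary minors. Bounding posterior mass through a test is a classical method due to Schwartz (1965).

**Complexity of structure learning.** Chickering et al. (2004) prove large-sample hardness for Bayesian networks, and Dasgupta (1999) proves hardness of approximation for polytrees. Neither result promises a generating graph in the candidate class with generic parameters. With latent variables, complete identification under added background knowledge is NP-hard (arXiv:2612.24476). Thm. 8 needs no background knowledge.

**Positioning.** The closest work is Zhou et al. (2026), whose qualitative and asymptotic gap prompted our questions. We add an explicit finite-sample gap, a stability theorem for near-optimal graphs, and the resulting hardness of approximation. Two ingredients are borrowed. The rounding step in Thm. 4 adapts the proof by Chekuri and Madan (2016) of the directed multiway cut bound of Naor and Zosin (2001). The variable gadget uses the known fact that a minimal separator contains only ancestors of the separated variables (see Claassen and Heskes, 2011).

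## B PROOFS

### B.1 Proof of Thm. 2 and Cor. 3

We first show that a covariance minor is rarely small unless it vanishes identically.

**Lemma 9.** *Let $\mathcal H$ have at most $N$ vertices and an $M$-regular prior. Let $f(\theta)$ be a minor of $\Sigma(\theta)$ that is not identically zero. For $0<\alpha<1/2$,*

$$\int|f|^{-\alpha}\,d\Pi_{\mathcal H}\le M^NR^{2N},\qquad R=\frac{9M^2}{1-2\alpha}.$$

*Proof.* We begin with the form of $f$. Put $T=(I-\Lambda)^{-1}$. By Cauchy–Binet, a minor of order $r$ is

$$f=\sum_{|I_1|=|I_2|=r}\det T_{A,I_1}\,\det\Omega_{I_1,I_2}\,\det T_{B,I_2}.$$

Since $\det(I-\Lambda)=1$, Jacobi's identity makes each minor of $T$ equal, up to sign, to a minor of $I-\Lambda$ of order $N_{\mathcal H}-r$. Thus $f$ has integer coefficients, degree at most two in each parameter, and total degree at most $2N$.

Next, let $g(t)=a\prod_j(t-z_j)$ be a nonzero polynomial of degree at most two. Let $t$ have density at most $M$ on $[-M,M]$. Write

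$$|g(t)|=\mathsf m\prod_jr_j(t),\qquad \mathsf m=|a|\prod_j\max(1,|z_j|),\qquad r_j(t)=\frac{|t-z_j|}{\max(1,|z_j|)}.$$

Every coefficient $g_i$ of $g$ satisfies $|g_i|\le2\mathsf m$. If $|z_j|\ge2M$ then $r_j\ge1/2$, and otherwise $r_j\ge|t-z_j|/(2M)$. In both cases

$$\mathbb E\,r_j^{-2\alpha}\le2M\,\mathbb E\max(1,|t-z_j|^{-2\alpha})\le2M\Big(1+\frac{2M}{1-2\alpha}\Big)\le\frac{6M^2}{1-2\alpha}.$$

There are at most two roots, so Cauchy–Schwarz gives

$$\mathbb E|g|^{-\alpha}\le R\,|g_i|^{-\alpha}\quad\text{for every coefficient }g_i.\tag{4}$$

Finally, choose a monomial of $f$ of maximal total degree. It involves a set $J$ of at most $2N$ parameters. Fix the other parameters arbitrarily. By maximality, this monomial keeps its nonzero integer coefficient in the resulting polynomial in $\theta_J$. Integrate the coordinates in $J$ one at a time under the product measure $\pi$. At each step apply Eq. (4) to the coefficient of the power that occurs in the chosen monomial. This gives $\int|f|^{-\alpha}d\pi\le R^{2N}$, and $\Pi_{\mathcal H}\le M^N\pi$ finishes the proof. $\square$

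*Proof of Thm. 2.* We construct an event that is likely under $\mathcal G$ and unlikely under every $\mathcal H_j$. We may assume $s\le p$. Put $\delta=6\sqrt{p\log n/n}$. If $\delta>1/2$, the claimed bound exceeds one, so assume $\delta\le1/2$.

The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt{p\log n}$ and let $S=n^{-1}\sum_i\mathbf v_i\mathbf v_i^\top$. For any generating covariance $\Sigma$,

$$(1-\delta)\Sigma\preceq S\preceq(1+\delta)\Sigma\tag{5}$$

holds except with probability $2n^{-p/2}$.

Put $\varepsilon=4M\delta$, and let $\hat\rho(A,B)$ count the singular values of $S_{A,B}$ above $\varepsilon$. For $\mathcal H\in\{\mathcal G,\mathcal H_1,\dots\}$ define

$$E_{\mathcal H}=\big\{\|S\|\le2M,\ \text{and}\ \rho_{\mathcal H}(A,B)-s<\hat\rho(A,B)\le\rho_{\mathcal H}(A,B)\ \text{for all }A,B\big\}.$$

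Since $\Delta(\mathcal G,\mathcal H_j)\ge s$, the events $E_{\mathcal G}$ and $E_{\mathcal H_j}$ are disjoint.

Suppose the data come from $P_{\mathcal H}$, Eq. (5) holds and $\|S\|\le2M$. Then $\|\Sigma\|\le4M$ and $\|S-\Sigma\|\le\varepsilon$, so Weyl's inequality gives $\hat\rho\le\rho_{\mathcal H}$. If $\hat\rho(A,B)\le\rho_{\mathcal H}(A,B)-s$, then at most $\rho_{\mathcal H}(A,B)-s$ singular values of $\Sigma_{A,B}$ exceed $2\varepsilon$. Every minor of $\Sigma_{A,B}$ of order $\rho_{\mathcal H}(A,B)$ then has modulus at most $(8M)^p\delta^s$. One of these minors is not identically zero.

Apply Markov's inequality and Lem. 9 with $\alpha=2\gamma$, and sum over the $4^p$ pairs $(A,B)$. We obtain

$$P_{\mathcal H}\big(\{\|S\|\le2M\}\setminus E_{\mathcal H}\big)\le\xi:=2n^{-p/2}+4^p\big((8M)^p\delta^s\big)^{2\gamma}M^NR^{2N}.$$

Disjointness gives $P_{\mathcal H_j}(E_{\mathcal G})\le\xi$. Under $P_{\mathcal G}$, Eq. (5) already implies $\|S\|\le2M$, so $P_{\mathcal G}(E_{\mathcal G}^c)\le\xi$. Therefore

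$$P_{\mathcal G}\Big\{\sum_jw_jZ_{\mathcal H_j}\ge e^{-x}Z_{\mathcal G}\Big\}\le\xi+e^x\sum_jw_j\int_{E_{\mathcal G}}Z_{\mathcal H_j}\le2e^x\xi.$$

It remains to collect constants. Put $y=(p\log n/n)^{\gamma s}$. Then $n^{-p/2}\le y$ and $\delta^{2\gamma s}\le6^{p/2}y$. Since $p\le N$,

$$2\xi\le\Big(4+2\big(4\sqrt{48M}\,MR^2\big)^N\Big)y\le L^Ny.\qquad\square$$

*Proof of Cor. 3.* Put $s=\Delta(\mathcal G,\mathcal H)$ and $Q_n=(F_n(\mathcal H)-F_n(\mathcal G))/\log n$. For each generating parameter, Eq. (1) shows that $Q_n$ tends in probability to $\lambda_{\mathcal H}(q)-\lambda_{\mathcal G}(q)$, which may be infinite.

Fix $t<s/4$. If $t\ge0$, apply Thm. 2 with a large enough $M$, with $x=t\log n$ and with $\gamma s>t$. It gives $P_{\mathcal G}\{Q_n\le t\}\to0$. If $t<0$, Markov's inequality for $Z_{\mathcal H}/Z_{\mathcal G}$ gives the same conclusion. By Fatou's lemma, the parameters whose limit is below $t$ form a $\Pi_{\mathcal G}$-null set. Let $t$ increase to $s/4$ along a sequence. $\square$

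### B.2 Proof of Thm. 4

Put $s=\Delta(\mathcal G,\mathcal H)$. We group the tests into distant families, disconnect the members of each family from one another, and then count failures.

Two tests *conflict* if they involve vertices that are equal or adjacent in $\Gamma$. Each test conflicts with at most $\chi-1$ others, so greedy coloring splits $\mathcal T$ into $\chi$ classes without conflicts. Fix a class with tests $(A_t,B_t)$. For a subset $T$ of the class, let $A_T$ and $B_T$ be the corresponding unions. In the model $\mathcal G$, the block $\Sigma_{A_t,B_{t'}}$ vanishes whenever $t\ne t'$.

A *cross path* is a path in the trek network of $\mathcal H$ from $A_t^L$ to $B_{t'}^R$ with $t\ne t'$. For every $T$ we have $\rho_{\mathcal G}(A_T,B_{T^c})=0$. By Eq. (2), some set of at most $s$ nodes meets all cross paths with $t\in T$ and $t'\notin T$.

Consider any fractional packing of cross paths with load at most one on each node. The paths from $T$ to $T^c$ have total weight at most $s$. A uniformly random $T$ counts each cross path with probability $1/4$, so the packing has weight at most $4s$. By linear programming duality there are node weights $y_v\ge0$, of total at most $4s$, that give every cross path weight at least one. Optimal weights can be found in polynomial time, since shortest paths provide a separation oracle.

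To round them, let $d_t(v)$ be the least weight of a path from $A_t^L$ to $v$, not counting $v$ itself. For $r\in(0,1)$, select $v$ if

$$d_t(v)<r\le d_t(v)+y_v$$

for one of the two indices $t$ with smallest $d_t(v)$, with ties broken by a fixed order.

Take a cross path ending in $B_{t'}^R$, and put $g(v)=\min_{t\ne t'}d_t(v)$. This minimum is attained at one of those two indices. The path starts with $g=0$, so it has a last node $v$ with $g(v)<r$. If $v$ is the endpoint, then $g(v)+y_v\ge1$. Otherwise its successor $v'$ satisfies $r\le g(v')\le g(v)+y_v$. In both cases $v$ is selected.

The number of selected nodes, averaged over $r$, is at most $2\sum_vy_v\le8s$. Only polynomially many sets arise as $r$ varies, so we can choose the smallest. Do this for every class, and let $Y$ be the set of vertices underlying the chosen nodes. Then $|Y|\le8\chi s$.

Put $\mathcal H'=\mathcal H-Y$. In each class, at most $|Y|$ tests meet $Y$. Let $T$ be any set of the remaining tests in that class. No cross paths survive, so $\Sigma_{A_T,B_T}$ is block diagonal in both $\mathcal H'$ and $\mathcal G$, and its generic rank is the sum of the ranks of the blocks. Deleting $Y$ removes $2|Y|$ network nodes, so by Eq. (2) it changes any rank by at most $2|Y|$. Hence

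$$\Big|\sum_{t\in T}\big(\rho_{\mathcal H'}(A_t,B_t)-\rho_{\mathcal G}(A_t,B_t)\big)\Big|\le s+2|Y|.$$

Apply this separately to the tests with positive difference and to those with negative difference. Over all classes, the number of exceptional tests is at most $\chi(2s+5|Y|)\le42\chi^2s$. $\square$

### B.3 Proof of Prop. 5

We first check that $\nu_\Phi$ is well defined. For a clause, let $P=\Sigma_{\{u_1,u_2\},\{u_3,b\}}$. The choice of signs gives $\det P\le-2\eta^2$. Eq. (3) has the unique solutions

$$\sigma_{u_xu_{\bar x}}=\frac{\sigma_{u_xh_x}\sigma_{h_xu_{\bar x}}}{\sigma_{h_xh_x}},\qquad\sigma_{de}=\Sigma_{d,\{u_3,b\}}\,P^{-1}\,\Sigma_{\{u_1,u_2\},e}.$$

The right-hand sides involve only free entries, and they have modulus at most $16\eta$. Since $16\eta D<1/2$, Gershgorin's theorem gives the eigenvalue bounds.

We next define $\mathcal G$ and, for a given $\Sigma$, its coefficients. Start with a bidirected edge on every edge of $\Gamma$, and choose one true literal in each clause. Let $X$ have covariance $\Sigma$, and write $U=(I-\Lambda)X$ for the errors. Each modification below adds directed edges, removes bidirected edges, and chooses coefficients that make the corresponding error covariances zero.

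*Variables.* Let $f$ and $t$ be the vertices of the false and true literals, and $h$ their hub. Add $h\to f$ with coefficient $\sigma_{fh}/\sigma_{hh}\ge\eta/2$. Remove $f\leftrightarrow h$ and $f\leftrightarrow t$. The vertices $h$ and $t$ have no parents. The error $U_f$ is uncorrelated with $X_h$ by construction, and with $X_t$ by Eq. (3).

*Clauses whose chosen literal is $\ell_3$.* Add $u_1\to d$ and $u_2\to d$. Remove the bidirected edges from $d$ to $u_3$, $b$ and $e$, none of which has a parent. Since $P$ is invertible, unique coefficients make $U_d$ uncorrelated with $X_{u_3}$ and $X_b$. The same row operation in the block gives

$$0=\det\Sigma_{A_c,B_c}=\det P\cdot\operatorname{Cov}(U_d,X_e).$$

*Clauses whose chosen literal is $\ell_j$, where $\{j,j'\}=\{1,2\}$.* Add $u_3\to b$, $u_3\to e$ and $u_{j'}\to d$. Remove the four bidirected edges between $\{u_j,d\}$ and $\{b,e\}$. The vertex $u_j$ has no parents. Give the first two edges the coefficients $\sigma_{u_jb}/\sigma_{u_ju_3}$ and $\sigma_{u_je}/\sigma_{u_ju_3}$. Then $U_b$ and $U_e$ are uncorrelated with $X_{u_j}$, and

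$$\operatorname{Cov}(X_{u_{j'}},U_b)=\pm\det P/\sigma_{u_ju_3}\ne0.$$

A unique coefficient on $u_{j'}\to d$ therefore makes $U_d$ uncorrelated with $U_b$. The same row and column operations give

$$0=\det\Sigma_{A_c,B_c}=\pm\det P\cdot\operatorname{Cov}(U_d,U_e).$$

It remains to check pairs not adjacent in $\Gamma$. Each $U_v$ combines variables whose scopes are contained in that of $v$. If $v$ and $w$ are distinct and not adjacent, all variables entering $U_v$ are thus uncorrelated with all those entering $U_w$. Hence $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top$ is positive definite and has the zero pattern of $\mathcal G$. This proves (i) and (iv), and defines a map $\psi$ from free entries to parameters that reproduces $\Sigma$. Let $\mu$ be the image under $\psi$ of the uniform law on the box of free entries.

Each modification removes one more edge than it adds, and different modifications remove different edges. So $k_{\mathcal G}$ equals the number of free entries. The map $\psi$ is rational and analytic near the box. It has a polynomial left inverse $\tau$, which reads off the free entries of $\Sigma(\theta)$. Since the dimensions agree, $\psi$ is a diffeomorphism from a neighborhood of the box onto an open set.

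The density of $\mu$ is $|\det D\tau|$ divided by the volume of the box, so $\mu$ is compact analytic. On its support the covariance map is injective and has full rank. The model is therefore nonsingular at interior parameters, with RLCT $k_{\mathcal G}/2$. This proves (ii).

For (iii), Cramer's rule bounds every coefficient by $8\eta^2/(2\eta^2)=4$. The degrees are bounded and $\Lambda^3=0$, so $I-\Lambda$ and its inverse have bounded norm. This bounds the eigenvalues of $\Omega$. Each coordinate of $\tau$ is a sum of boundedly many monomials of bounded degree, so the rows of $D\tau$ have bounded norm. Since $k_{\mathcal G}=O(p)$, Hadamard's inequality bounds the density by $e^{O(p)}$. Comparison with the uniform law on a cube of constant side gives regularity. $\square$

### B.4 Proof of Lem. 6

Let $x$ pass, and write $h=h_x$. By T1 and Eq. (2), one node meets every path from $A_x^L$ to $B_x^R$. The arc $h^L\to h^R$ is such a path, so the node is $h^L$ or $h^R$. The network is invariant under reversing all arcs and exchanging $L$ with $R$. We may therefore name the two literal vertices $u,u'$ so that

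$$h^L\text{ meets every path from }\{u,h\}^L\text{ to }\{u',h\}^R.\tag{6}$$

By T2 there is a path from $u^L$ to $h^R$. It contains $h^L$, so $h$ is an ancestor of $u$. Thus $x$ has an active literal.

Next let $y\ne x$ share a clause with $x$. We claim that $h_y$ is an ancestor of neither $u$ nor $u'$.

Suppose $h_y$ is an ancestor of $u'$ or of $h$. Any path from $\{u,h\}^L$ to $h_y^R$ then extends through $R$-nodes to $\{u',h\}^R$, so by Eq. (6) it contains $h^L$. This gives $\rho(\{u,h\},\{h,h_y\})\le1$, contrary to T3.

Suppose instead that $h_y$ is an ancestor of $u$. The directed path avoids $h$, by the case just excluded. It gives a path from $u^L$ to $h_y^L$ that avoids $h^L$. By Eq. (6), every path from $h_y^L$ to $\{u',h\}^R$ contains $h^L$. Hence $\rho(\{h,h_y\},\{u',h\})\le1$, contrary to T3 for $u'$. The claim follows.

Now let a clause pass, and suppose all three of its literals are active. Choose directed paths $P_j$ from $h_j$ to $u_j$. The paths $P_1$ and $P_2$ are disjoint, since otherwise $h_1$ would be an ancestor of $u_2$. The node sets $P_1^L$, $P_2^L$ and $P_3^R$ are thus pairwise disjoint.

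By T4, a set $Q$ of two nodes meets every path from $A_c^L$ to $B_c^R$. It misses one of the three sets.

- If it misses $P_j^L$, with $j\in\{1,2\}$, then any path from $h_j^L$ to $B_c^R$ can be prefixed by $P_j^L$ and so must meet $Q$. Hence $\rho(A_c\cup\{h_j\},B_c)\le2$.
- If it misses $P_3^R$, then any path from $A_c^L$ to $h_3^R$ can be extended by $P_3^R$ and so must meet $Q$. Hence $\rho(A_c,B_c\cup\{h_3\})\le2$.

Either conclusion contradicts T5, so the clause has an inactive literal.

Under the decoded assignment, the false literal of each passing variable is active. This holds by definition if $x$ is false. If $x$ is true, then the literal $x$ is inactive, so $\bar x$ is active. The inactive literal of a passing clause is therefore true. $\square$

### B.5 Proof of Thms. 7 and 8

The inputs we simulate are explicit functions of uniform and Gaussian variables. Their roundings can be sampled in polynomial time with exponentially small error in total variation. We omit this error, which does not affect the amplification arguments.

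*Proof of Thm. 7.* We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider 3-CNFs with three distinct variables per clause and five occurrences per variable. For some $\epsilon_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

Given $\Phi$ and a graph $\mathcal H$, apply Thm. 4 to the tests T1–T5, and decode an assignment from $\mathcal H-Y$ as in Lem. 6. A test meeting $Y$ counts as failed, and a literal with a deleted vertex or hub counts as inactive. Each failed test affects at most eight clauses. If $\Phi$ has a satisfying assignment $a$, the decoded assignment therefore violates at most

$$C_1\,\Delta(\mathcal G(\Phi,a),\mathcal H)$$

clauses, for an absolute constant $C_1$. Put $c_0=\epsilon_0/(12C_1)$.

Suppose a learner achieves $\Delta<c_0p$ with probability at least $1/p$ on all but finitely many hard instances. Given $\Phi$, draw $\Sigma\sim\nu_\Phi$, simulate observations, run the learner and decode. Accept if fewer than $\epsilon_0m$ clauses are violated.

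This procedure never accepts a negative instance of the gap problem. If $\Phi$ is satisfiable, Prop. 5(ii) shows that the learner's input has the same law as on a hard instance. Since $p\le12m$, the procedure then accepts with probability at least $1/p$. Repetition gives NP = RP. Consequently, on infinitely many hard instances,

$$\Delta(\mathcal G,\widehat{\mathcal H})\ge c_0p\quad\text{with probability at least }1-1/p.\tag{7}$$

Take $c=c_0/64$. Eq. (7) gives (i). There are countably many graphs, so Cor. 3, applied with the prior $\mu$ on $\mathcal G$, holds almost surely for all of them at once. Together with Prop. 5(ii), this gives (ii).

For (iii), let $Z^\mu$ be the evidence of $\mathcal G$ under $\mu$, and put $s=\lceil c_0p\rceil$. For large $p$, apply Thm. 2 to $(\mathcal G,\mu)$ and all candidates at distance at least $s$, with

$$M=p^\kappa,\qquad N=\lfloor\kappa p\rfloor,\qquad\gamma=\tfrac18,\qquad x=\tfrac{s}{32}\log n.$$

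If $K\ge3$ and $p$ is large, then $p\log n\le\sqrt n$, so the exceptional probability is at most $L^Nn^{-s/32}$. Since $N\log L=O(\kappa^2p\log p)$, this is below $1/p$ once $K$ is large in terms of $\kappa$.

Admissibility and Prop. 5(iii) give $Z^\mu\le C^pp^{\kappa p}\,w(\mathcal G)Z_{\mathcal G}$. Outside the exceptional event, and after enlarging $K_0(\kappa)$,

$$\sum_{\mathcal H:\,\Delta(\mathcal G,\mathcal H)\ge s}w(\mathcal H)Z_{\mathcal H}\le n^{-s/32}Z^\mu\le n^{-s/64}\,w(\mathcal G)Z_{\mathcal G}.$$

This bound covers all such graphs simultaneously, so it applies to one chosen from the data. Combining it with Eq. (7) proves (iii), with total failure probability at most $2/p$. $\square$

*Proof of Thm. 8.* We first recall that a Boolean circuit can be converted into a formula of our form with a bijection between solutions. Encode its gates by clauses of length at most three. Replace the occurrences of each variable by fresh copies, joined in a cycle of implications. Pad each short clause with variables from a fresh triple, and add the seven clauses that force the triple to be all false. No variable then occurs more than eight times.

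For (i), the ranks in T1–T5 are determined by minors of order at most three. Every clause therefore passes in every explanation. By Lem. 6, the decoded assignment is the unique solution $a$. Thus $h_x$ is an ancestor of $u_x$ exactly when $a$ makes $x$ false. Prop. 5(iv) gives the size of the effect.

For the sample bound, note that each minor of order at most three is a rational function of boundedly many free entries. Up to renaming, only finitely many such functions occur over all formulas, and their denominators are bounded on the box. A fixed nonzero polynomial $g$ of independent uniform variables satisfies $P\{|g|\le t\}=O(t^\beta)$ for some $\beta>0$.

There are $O(p^6)$ minors. With probability at least $1-1/p$, those that are not identically zero all exceed $p^{-C_2}$ in modulus, for a constant $C_2$. By Eq. (5), polynomially many observations estimate every such minor to within $p^{-C_2}/3$, with probability at least $1-1/p$. Thresholding recovers the list of vanishing minors. Exhaustive search over ADMGs then finds an explanation, from which the answer can be read.

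For (ii), suppose such an algorithm exists. Given a formula with a unique solution, run it on $O(p^3)$ independent inputs simulated from $\nu_\Phi$ for each variable, and take majorities. This recovers the solution with high probability, and the result can be checked. Valiant and Vazirani (1986) proved that a randomized polynomial-time algorithm finding the solution of every uniquely satisfiable formula implies NP = RP.

For (iii), given a CNF $\Phi_0$, convert $y\vee\Phi_0$ into a formula $\Phi$, where $y$ is a new variable. We can compute a solution $a$ in which $y$ is true. The graph $\mathcal G(\Phi,a)$ contains $h_y\to u_{\bar y}$.

If $\Phi_0$ is unsatisfiable, every explanation decodes to an assignment with $y$ true. The literal $y$ is then inactive, so $\bar y$ is active by Lem. 6. If $\Phi_0$ is satisfiable, choose a solution $a'$ of $\Phi$ with $y$ false. The graph $\mathcal G(\Phi,a')$ is algebraically equivalent to $\mathcal G(\Phi,a)$, and in it $u_{\bar y}$ has no parents. The ancestral relation is thus shared by all algebraically equivalent ADMGs, and by all explanations, exactly when $\Phi_0$ is unsatisfiable. $\square$
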